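# Copula-Based Regression with a Diverging Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noh, El Ghouch and Bouezmarni obtained an i.i.d. representation of their semiparametric regression estimator for a fixed number $d$ of covariates. We let $d$ grow with the sample size $n$, assuming a correctly specified copula, continuous margins and a moment condition on the response. A general expansion contains their theorem under weaker smoothness conditions, and it allows $\log d=o(\sqrt n)$ for smooth low-dimensional families such as Clayton's.

We then consider Gaussian and Student copulas whose correlation matrix is unstructured, with eigenvalues bounded away from zero and infinity. At a randomly drawn covariate value, an i.i.d. representation and asymptotic normality hold whenever $d\to\infty$ and $d=o(n)$. In the Student case the estimator is cross-fitted, and the degrees of freedom must exceed two and be known or estimated at rate $n^{-1/2}$. The range $d=o(n)$ is optimal, since no estimator is uniformly consistent beyond it. For the Gaussian copula we also treat classes of deterministic points, and we give confidence intervals at typical points that remain valid when $\limsup d/n<1$.

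## 1 Introduction

Consider a response $Y$ and covariates $\boldsymbol X=(X_1,\dots,X_d)^\top$ with continuous marginal c.d.f.'s $F_0,F_1,\dots,F_d$, and put $\boldsymbol F(\boldsymbol x)=(F_1(x_1),\dots,F_d(x_d))$. Write $c$ for the copula density of $(Y,\boldsymbol X)$ and $c_{\boldsymbol X}$ for that of $\boldsymbol X$. The mean of the conditional distribution of $Y$ given $\boldsymbol X=\boldsymbol x$ is

$$m(\boldsymbol x)=\int_0^1F_0^{-1}(v)\,\frac{c(v,\boldsymbol F(\boldsymbol x))}{c_{\boldsymbol X}(\boldsymbol F(\boldsymbol x))}\,dv. \tag{1}$$

Noh, El Ghouch and Bouezmarni (2012) estimate (1) by combining a parametric copula with nonparametric margins. Their main result, Theorem 3.2, expresses the error as an average of i.i.d. terms plus $o_p(n^{-1/2})$. A principal attraction of the method is its resistance to the curse of dimensionality. However, the theorem keeps $d$ fixed, so it does not say how many covariates one can afford. It also needs bounded derivatives of $c$ in the response argument. This excludes the Gaussian copula when the latent squared multiple correlation lies in $(0,1/2)$.

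Later theory for the estimator also keeps $d$ fixed. Dette et al. (2014) study misspecification, Nagler and Vatter (2024) treat general estimating equations, and Dette and Dörr (2026) develop specification tests. Two papers in growing dimension are closest to ours. Cai and Zhang (2018) consider sparse Gaussian copula regression. They obtain intervals for single coefficients and an error bound for a predictor of the conditional median. Gauss and Nagler (2025) prove asymptotic normality for the $p$ parameters of a vine copula with empirical margins, under growth conditions that imply $pd^2=o(n)$. There are also norm bounds for rank correlation matrices: see Wegkamp and Zhao (2016) and Han and Liu (2017) for Kendall's tau, and Karamikabir and Arashi (2026) and the preprint arXiv:2612.30003 for normal scores. To our knowledge, no limit law for an estimator of (1) is available when $d$ diverges.

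We obtain the following results, under the assumptions of Sections 2 and 3.

- The representation of Noh et al. holds with unbounded copula densities. It holds for $\log d=o(\sqrt n)$ if the number of copula parameters is fixed and the conditional copula depends smoothly on finitely many summaries.
- Unstructured Gaussian and Student copulas have $d(d+1)/2$ correlation parameters, possibly far more than $n$. If the correlation matrix is well conditioned, a representation and a central limit theorem hold at a random point for every diverging $d=o(n)$. No sparsity is needed. The rate is $\sqrt{d/n}$, and both the rate and the range of $d$ are optimal.
- Near the centre of the covariate distribution, the Gaussian plug-in estimator can lose the representation when $d\asymp\sqrt n$. A modified estimator keeps it for all $d=o(n)$.
- When $d$ is a fixed fraction of $n$, less than one, the Gaussian representation fails at typical points. We find the expansion that replaces it.

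Section 2 introduces the estimators and the assumptions. Section 3 contains the representations, and Section 4 examines what happens when $d/n$ does not vanish. Section 5 concludes. All proofs are collected in the Appendix.

## 2 Theoretical Background

We observe $n$ independent copies $(Y_i,\boldsymbol X_i)$ of $(Y,\boldsymbol X)$, with copula density $c(\cdot;\boldsymbol\theta_0)$. The c.d.f. $F_0$ is fixed. The dimension, the copula, the other margins and the point $\boldsymbol x$ may depend on $n$. Put

$$\hat V_i=\frac{\operatorname{rank}(Y_i)}{n+1},\qquad \tilde F_j(x)=\frac{1+\sum_iI(X_{ij}\le x)}{n+2}.$$

Up to these rescalings, which keep all arguments inside $(0,1)$, the estimator of Noh et al. is

$$\hat m(\boldsymbol x)=\frac{\sum_iY_i\,c(\hat V_i,\tilde{\boldsymbol F}(\boldsymbol x);\hat{\boldsymbol\theta})}{\sum_ic(\hat V_i,\tilde{\boldsymbol F}(\boldsymbol x);\hat{\boldsymbol\theta})}. \tag{2}$$

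We suppose that $c(v,\boldsymbol u;\boldsymbol\theta)/c_{\boldsymbol X}(\boldsymbol u;\boldsymbol\theta)=w(v;\tau(\boldsymbol u,\boldsymbol\theta))$, where the summary $\tau$ has fixed dimension. The functions $w$ and $\tau$ may depend on $n$. For a fixed parametric family this is no restriction, since we can take $\tau=(\boldsymbol u,\boldsymbol\theta)$. Define

$$M(\tau)=\int_0^1F_0^{-1}(v)w(v;\tau)\,dv,\qquad \hat M(\tau)=\frac{\sum_iY_iw(\hat V_i;\tau)}{\sum_iw(\hat V_i;\tau)}.$$

Then $m(\boldsymbol x)=M(\tau_0)$ with $\tau_0=\tau(\boldsymbol F(\boldsymbol x),\boldsymbol\theta_0)$, and $\hat m(\boldsymbol x)=\hat M(\tau(\tilde{\boldsymbol F}(\boldsymbol x),\hat{\boldsymbol\theta}))$. We shall also use the familiar device of cross-fitting (Schick, 1986). With superscripts indicating the two halves of the sample, let

$$\hat\tau_{cf}=\tfrac12\big\{\tau(\tilde{\boldsymbol F}^{(1)}(\boldsymbol x),\hat{\boldsymbol\theta}^{(2)})+\tau(\tilde{\boldsymbol F}^{(2)}(\boldsymbol x),\hat{\boldsymbol\theta}^{(1)})\big\}. \tag{3}$$

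**Notations:**

- $Q=F_0^{-1}$, $s(v)=v(1-v)$, $u_j=F_j(x_j)\in(0,1)$, $s_j=s(u_j)$ and $\ell=\log\log n$.
- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.
- $\nabla$ is the gradient in $\tau$, and $M_k$ is the $k$-th coordinate of $\nabla M(\tau_0)$.
- $\Phi$ and $\phi$ are the standard normal c.d.f. and density, and $t_\nu$ is the Student c.d.f.
- $K>1$ is a fixed constant. The generic constant $C$ does not depend on $n$.
- $\boldsymbol X^*$ is a copy of $\boldsymbol X$ independent of the sample.

**Assumption A:** For $\tau$ in a fixed compact box $\mathcal T$, $w(\cdot;\tau)$ is a density, and $w$ is continuously differentiable on $(0,1)\times\mathcal T$. There are constants $a>-1$ and $b>-1/2$ such that

(A1) $w+|\nabla w|\le Ks^a$ and $|\partial_vw|\le Ks^{b-1}$;

(A2) $\int_0^1(1+|Q|)(s^a+s^{b-1/2})\,dv<\infty$;

(A3) the functions $\nabla w$, indexed by $n$, are equicontinuous on compact subsets of $(0,1)\times\mathcal T$.

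The next assumption is used only for families with a fixed number of parameters.

**Assumption B:** The dimension of $\boldsymbol\theta$ is fixed, and $\hat{\boldsymbol\theta}-\boldsymbol\theta_0=n^{-1}\sum_i\boldsymbol\eta_i+o_p(n^{-1/2})$. Here $\boldsymbol\eta_i$ is a centred function of the $i$-th observation with $\mathbb E|\boldsymbol\eta_i|^2\le K$. The point $\tau_0$ stays in the interior of $\mathcal T$, away from its boundary. On a sup-norm ball of fixed radius around $(\boldsymbol F(\boldsymbol x),\boldsymbol\theta_0)$, the map $\tau$ is $C^2$ and the absolute values of all its first and second partial derivatives sum to at most $K$.

For Gaussian and Student copulas with correlation matrix $R=\begin{pmatrix}1&\rho^\top\\ \rho&\Sigma\end{pmatrix}$, we use the following instead.

**Assumption C:** The eigenvalues of $R$ lie in $[1/K,K]$.

For these two families let $z_j=\Phi^{-1}(u_j)$ and $z_j=t_\nu^{-1}(u_j)$, respectively, and put

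$$\beta=\Sigma^{-1}\rho,\qquad\sigma^2=1-\rho^\top\beta,\qquad\mu=z^\top\beta,\qquad h=z^\top\Sigma^{-1}z.$$

Assumption C gives $|\beta|^2\le K$, $\sigma^2\ge1/K$ and $h\asymp|z|^2$.

## 3 Main Results

### 3.1 General copula families

Define $\gamma(y)=\int\{I(y\le t)-F_0(t)\}\,w(F_0(t);\tau_0)\,dt$, where the integral is over $\{0<F_0<1\}$.

**Theorem 3.1** *Under Assumption A, for any deterministic sequence $\tau_0\in\mathcal T$ and any random $\hat\tau\in\mathcal T$,*

$$\hat M(\hat\tau)=M(\hat\tau)-n^{-1}\sum_i\gamma(Y_i)+o_p(n^{-1/2}+|\hat\tau-\tau_0|). \tag{4}$$

*If $\hat\tau-\tau_0=o_p(1)$, then $M(\hat\tau)$ may be replaced by $M(\tau_0)+\nabla M(\tau_0)^\top(\hat\tau-\tau_0)$. If Assumption B also holds and $\log d=o(\sqrt n)$, then*

$$\hat m(\boldsymbol x)-m(\boldsymbol x)=\frac1n\sum_i\Big[\sum_j\{I(X_{ij}\le x_j)-u_j\}\,\partial_{u_j}m-\gamma(Y_i)+\boldsymbol\eta_i^\top\partial_{\boldsymbol\theta}m\Big]+o_p(n^{-1/2}), \tag{5}$$

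*where the derivatives are those of $M(\tau(\boldsymbol u,\boldsymbol\theta))$ at $(\boldsymbol F(\boldsymbol x),\boldsymbol\theta_0)$.*

Two examples illustrate the theorem.

- For fixed $d$, (5) is the representation of Noh et al. Their conditions (C1) and (C2) give Assumption A with $a=0$ and $b=1$. Here, as in their proof, continuity is understood jointly in $\boldsymbol\theta$, and $c_{\boldsymbol X}(\boldsymbol F(\boldsymbol x))>0$.

- Take a Clayton copula with fixed $\theta_0>0$. Suppose that $d\to\infty$, $\min_js_j\ge1/K$ and $\mathbb E|Y|<\infty$. With $\tau=(\theta,t)$ and $t=d^{-1}(\sum_ju_j^{-\theta}-d+1)$,
$$w(v;\tau)=\frac{\theta+1/d}{t\,v^{\theta+1}}\Big(1+\frac{v^{-\theta}-1}{dt}\Big)^{-d-1-1/\theta}.$$
The derivatives of $\log w$ up to order two are bounded by a fixed power of $1/v$. The last factor is eventually $O(v^k)$ for each fixed $k$. Hence Assumption A holds with $a=0$ and $b=1$. Assumption B holds for the estimator that inverts the average pairwise Kendall's tau, because this average is a U-statistic with kernel bounded by one. Thus (5) holds whenever $\log d=o(\sqrt n)$.

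### 3.2 Gaussian copula with unstructured correlation matrix

Let $q_i$ be proportional to $\Phi^{-1}(i/(n+1))$, scaled so that $\sum_iq_i^2=n$. For $j=0,\dots,d$, let $\hat G_j\in\mathbb R^n$ assign the score $q_i$ to the observation of rank $i$ in variable $j$. The normal-scores estimator of $R$ has entries $\hat G_j^\top\hat G_k/n$; see Klaassen and Wellner (1997). Put $\hat G=(\hat G_1,\dots,\hat G_d)$ and

$$\hat\beta=(\hat G^\top\hat G)^{-1}\hat G^\top\hat G_0,\qquad \hat\sigma^2=\frac{|\hat G_0-\hat G\hat\beta|^2}{n-d-1},\qquad\hat z_j=\Phi^{-1}(\tilde F_j(x_j)),\qquad\hat\mu=\hat z^\top\hat\beta.$$

Here $\tau_0=(\mu,\sigma^2)$, and $w(\cdot;\tau_0)$ is the density of $\Phi(\mu+\sigma N)$ for standard normal $N$. We compare (2) with two modifications:

$$\hat m=\hat M\Big(\hat\mu,\frac{n-d-1}{n}\hat\sigma^2\Big),\qquad\hat m_{df}=\hat M(\hat\mu,\hat\sigma^2),\qquad\hat m_{cf}=\hat M(\hat\mu_{cf},\hat\sigma^2),$$

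where $\hat\mu_{cf}$ is the first coordinate of (3). We assume that, for some constant $\sigma_*\le1$,

$$\sigma\le\sigma_*\quad\text{and}\quad\mathbb E|Y|^\alpha<\infty\ \text{ for some }\ \alpha>2\sigma_*^2/(2-\sigma_*^2). \tag{6}$$

A moment of order greater than two always suffices. A Cauchy response is allowed if $\sigma_*^2<2/3$.

Put $A_x=\sum_j\beta_j^2/s_j$ and $D_x=\sum_j1/s_j$. We call a sequence of points $\boldsymbol x$ with $\mu=O(1)$

- *interior* if $\min_js_j$ is bounded away from zero;
- *typical* if $h\to\infty$, $h=O(d)$, $A_x=o(h)$ and $(A_x+\ell)D_x=o(nh)$.

The latent variables are $Z_{i0}=\Phi^{-1}(F_0(Y_i))$ and $Z_{ij}=\Phi^{-1}(F_j(X_{ij}))$. Let $\boldsymbol Z_i=(Z_{i1},\dots,Z_{id})^\top$, $\varepsilon_i=(Z_{i0}-\beta^\top\boldsymbol Z_i)/\sigma$ and $W_i=z^\top\Sigma^{-1}\boldsymbol Z_i$. Define

$$f_j(t)=\frac{I(t\le z_j)-u_j}{\phi(z_j)}+\frac{z_j}2(t^2-1),\qquad\xi_i=\sum_j\beta_jf_j(Z_{ij})-\frac\mu2(Z_{i0}^2-1),$$

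$$\psi_i=M_1(\sigma W_i\varepsilon_i+\xi_i)+M_2\sigma^2(\varepsilon_i^2-Z_{i0}^2)-\gamma(Y_i).$$

**Theorem 3.2** *Suppose that the copula is Gaussian, that Assumption C and (6) hold, and that $d=o(n)$.*

*(i) At interior points and at typical points, $\mathbb Var(\psi_1)\asymp1+h$ and*

$$\hat m_{cf}(\boldsymbol x)-m(\boldsymbol x)=n^{-1}\sum_i\psi_i+o_p\Big(\sqrt{(1+h)/n}\Big). \tag{7}$$

*Moreover, $\{n/\mathbb Var(\psi_1)\}^{1/2}(\hat m_{cf}(\boldsymbol x)-m(\boldsymbol x))\to\mathcal N(0,1)$ in distribution.*

*(ii) The same conclusions hold for $\hat m_{df}$ at typical points, and at interior points with $d\ell=o(n(1+h))$.*

*(iii) At the points in (ii), $\hat m=\hat m_{df}-\{M_2\sigma^2+o_p(1)\}(d+1)/n$. Hence the conclusions hold for $\hat m$ if $d^2=o(n(1+h))$. This condition is necessary if $|M_2|$ is bounded away from zero.*

For example, take a lognormal response and let $\boldsymbol x$ be the vector of medians. Then $\hat m$ satisfies (7) if and only if $d=o(\sqrt n)$, whereas $\hat m_{cf}$ is asymptotically normal at rate $n^{-1/2}$ for every $d=o(n)$.

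**Remark** Let $d\to\infty$ and $d\le n$. At $\boldsymbol x=\boldsymbol X^*$ we have $\mu\sim\mathcal N(0,1-\sigma^2)$ and $h\sim\chi^2_d$. Also $\min_js_j>d^{-2}$ with probability tending to one, and $\mathbb E[s_j^{-1}I(s_j>d^{-2})]\le C\log d$. Therefore $A_x=O_p(\log d)$ and $D_x=O_p(d\log d)$. With probability arbitrarily close to one, $\boldsymbol X^*$ thus lies in sets along which every sequence is typical and has $h\asymp d$. All statements about typical points consequently apply at $\boldsymbol X^*$, with variances computed given $\boldsymbol X^*$. In particular, the unmodified estimator (2) satisfies (7) there for every diverging $d=o(n)$.

### 3.3 Student copula with unstructured correlation matrix

Now $\tau_0=(\mu,\omega,\nu)$, where $\omega=\sigma^2(\nu+h)/(\nu+d)$. The function $w(\cdot;\tau_0)$ is the density of $t_\nu(\mu+\sqrt\omega\,T)$, where $T$ has c.d.f. $t_{\nu+d}$.

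We estimate $R_{jk}$ by $\sin(\pi\hat\kappa_{jk}/2)$, where $\hat\kappa_{jk}$ is the sample version of Kendall's tau $\kappa_{jk}=(2/\pi)\arcsin R_{jk}$. The regression estimator is $\hat m_{cf}=\hat M(\hat\tau_{cf})$. Write $X_{i0}=Y_i$, and let $(X_0',\dots,X_d')$ be an independent copy of an observation. Define

$$(H_i)_{jk}=\pi\sqrt{1-R_{jk}^2}\,\Big\{\mathbb E\big[\operatorname{sgn}(X_{ij}-X_j')\operatorname{sgn}(X_{ik}-X_k')\mid Y_i,\boldsymbol X_i\big]-\kappa_{jk}\Big\},$$

$$\psi_i^t=M_1\,(0,z^\top\Sigma^{-1})\,H_i\,(1,-\beta^\top)^\top.$$

**Theorem 3.3** *Suppose that the copula is Student with fixed $\nu>2$, and that $\hat\nu-\nu=O_p(n^{-1/2})$. Suppose that Assumption C holds and that $\mathbb E|Y|^\alpha<\infty$ for some $\alpha>0$. If $d\to\infty$ and $d=o(n)$, then at $\boldsymbol x=\boldsymbol X^*$,*

$$\hat m_{cf}(\boldsymbol X^*)-m(\boldsymbol X^*)=n^{-1}\sum_i\psi^t_i+o_p\big(\sqrt{d/n}\big).$$

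*For $V=\mathbb Var(\psi_1^t\mid\boldsymbol X^*)$, both $V/d$ and $d/V$ are $O_p(1)$, and $\sqrt{n/V}\,(\hat m_{cf}(\boldsymbol X^*)-m(\boldsymbol X^*))\to\mathcal N(0,1)$ in distribution.*

## 4 Consideration of Larger Dimensions

We first show that no estimator improves on the rate $\sqrt{d/n}$ or on the range $d=o(n)$ at a random point.

**Theorem 4.1** *Let $d\to\infty$. Consider the Gaussian family with $\mathbb E|Y|^\alpha<\infty$ for some $\alpha>2$, or the Student family with fixed $\nu>2$ and some $\alpha>0$. There is $c_0>0$ such that the following holds for all large $n$. For every estimator $\check m$, even one that knows the margins and $\nu$, some $R$ with eigenvalues in $[1/2,3/2]$ gives*

$$P\Big(|\check m(\boldsymbol X^*)-m(\boldsymbol X^*)|\ge c_0\sqrt{\min(d/n,1)}\Big)\ge1/40.$$

Although uniform consistency is lost when $d\asymp n$, valid inference remains possible.

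**Theorem 4.2** *Suppose that the copula is Gaussian, that Assumption C and (6) hold, that $\limsup d/n<1$, and that $\boldsymbol x$ is typical.*

*(i) There are standard normal variables $N_n$ such that*

$$\hat m_{df}(\boldsymbol x)=M\Big(\mu+\sigma\sqrt{h/(n-d)}\,N_n,\ \sigma^2\Big)+o_p\big(\sqrt{h/n}\big).$$

*(ii) Put $\hat v^2=\hat\sigma^2\hat z^\top(\hat G^\top\hat G)^{-1}\hat z$. For every $\zeta>0$,*

$$P\big(\hat M(\hat\mu-\zeta\hat v,\hat\sigma^2)\le m(\boldsymbol x)\le\hat M(\hat\mu+\zeta\hat v,\hat\sigma^2)\big)\to2\Phi(\zeta)-1.$$

*(iii) The estimator $\hat m_{df}$ satisfies (7) if and only if $d=o(n)$.*

## 5 Conclusion and Future Works

For well-conditioned Gaussian and Student copulas, and under the stated moment conditions, copula-based regression admits an i.i.d. representation at a random point for all diverging dimensions in which uniform consistency is possible.

Several questions remain. Assumption C excludes strong factor structures. The Student result covers random points only, and we have no Student analogue of Theorem 4.2. We have not treated misspecified families or general vines in growing dimension, and finite sample behaviour remains to be studied.

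## Appendix

### Proof of Theorem 3.1

We use the classical method of linear bounds for L-statistics; see Shorack and Wellner (1986). Put $V_i=F_0(Y_i)$, so that $Y_i=Q(V_i)$ a.s., and let $v_i=i/(n+1)$. Let $\Omega$ be the event that all ratios $V_{(i)}/v_i$ and $(1-V_{(i)})/(1-v_i)$ lie in $[1/\Lambda,\Lambda]$. By the exponential representation of uniform spacings and the strong law, $\inf_nP(\Omega)\to1$ as $\Lambda\to\infty$. We may therefore work on $\Omega$.

For $v$ in the middle third of $((i-1)/n,i/n]$, we have $s(v)\asymp s(v_i)$ and

$$|Y_{(i)}|\le Q^*(v):=\Big|Q\Big(\frac v{2\Lambda}\Big)\Big|+\Big|Q\Big(1-\frac{1-v}{2\Lambda}\Big)\Big|.$$

Hence, for $k\in\{a,b-1/2\}$ and $t>0$,

$$n^{-1}\sum_{s(v_i)\le t}(1+|Y_{(i)}|)s(v_i)^k\le C\int_{s\le Ct}(1+Q^*)s^k\,dv. \tag{8}$$

By (A2), the right side is finite and tends to zero with $t$.

Write $\hat M=L/L_0$, where $L=n^{-1}\sum_iY_{(i)}w(v_i;\cdot)$ and $L_0=n^{-1}\sum_iw(v_i;\cdot)$. On compact subintervals of $(0,1)$, the function $v\mapsto Y_{(\lceil nv\rceil)}$ converges to $Q$ in $L^1$, in probability. There $w$ and $\nabla w$ are bounded and equicontinuous. The tails are controlled by (A1) and (8). Thus $L-M$, $L_0-1$ and their gradients tend to zero uniformly on $\mathcal T$, in probability, and

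$$\sup_{\mathcal T}|\nabla\hat M-\nabla M|=o_p(1). \tag{9}$$

The same truncation shows that $\nabla M$ is bounded and equicontinuous. By the mean value theorem, the first two assertions reduce to (4) with $\hat\tau=\tau_0$.

Let $\Psi$ be the c.d.f. of $w=w(\cdot;\tau_0)$. By (A1),

$$\big|n^{-1}w(v_i)-\Psi(i/n)+\Psi((i-1)/n)\big|\le Cn^{-2}s(v_i)^{b-1}.$$

For the two end cells this uses $\int_0^{1/n}t|w'(t)|dt\le Cn^{-1-b}$ and its mirror image. Splitting the sum at $s(v_i)=t$, and using (8) and $ns(v_i)\ge1/4$, we find

$$n^{-1}\sum_i(1+|Y_{(i)}|)\,s(v_i)^{b-1/2}\{ns(v_i)\}^{-1/2}\to0 .$$

Consequently $L_0(\tau_0)=1+o(n^{-1/2})$. If $U_n$ is the empirical c.d.f. of the $V_i$, integration by parts also gives

$$L(\tau_0)-M(\tau_0)=-\int\{\Psi(U_n(F_0(y)))-\Psi(F_0(y))\}\,dy+o_p(n^{-1/2}).$$

Put $r_n(v)=\Psi(U_n(v))-\Psi(v)-w(v)(U_n(v)-v)$. On $\Omega$ and for large $n$,

$$|U_n(v)-v|\le Cs(v),\qquad|r_n(v)|\le Cs(v)^{b-1}(U_n(v)-v)^2.$$

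Indeed, if $0<U_n(v)<1$, then $U_n(v)\asymp v$ and $1-U_n(v)\asymp1-v$, and Taylor's formula applies. If $U_n(v)=0$, then $v\le\Lambda/n$ and $|r_n(v)|\le\int_0^vt|w'(t)|dt\le Cv^{b+1}$. The case $U_n(v)=1$ is symmetric. It follows that

$$\sqrt n\,\mathbb E[I_\Omega|r_n|]\le Cs^{b+1/2}\min\{(ns)^{-1/2},(ns)^{1/2}\}.$$

By (A2) and Fubini's theorem, $\int s(F_0(y))^{b+1/2}dy<\infty$. Dominated convergence now proves (4).

Finally, Hoeffding's inequality gives $\max_j|\tilde F_j(x_j)-u_j|^2=O_p(\log(2d)/n)$, which is $o_p(n^{-1/2})$ if $\log d=o(\sqrt n)$. Each $\tilde F_j$ is within $1/n$ of the empirical c.d.f. Under Assumption B, a Taylor expansion of $\tau$ therefore has linear part $O_p(n^{-1/2})$ and remainder $o_p(n^{-1/2})$. This yields (5). ∎

### Verification of Assumption A

Under the moment conditions, $|Q|\le Cs^{-1/\alpha}$ and $s(F_0(y))\le C(1+|y|)^{-\alpha}$.

*Gaussian case.* By (6), we can choose $\omega_*>\sigma_*^2$ and $a=b$ with $1/\alpha-1/2<a<1/\omega_*-1$. Let $\mathcal T$ be the product of any compact interval and $[1/(2K),\omega_*]$. With $t=\Phi^{-1}(v)$,

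$$w+|\nabla w|+s|\partial_vw|\le C\exp\{-(1/\omega_*-1)t^2/2+C|t|\}\le Cs^a.$$

Hence Assumption A holds.

*Student case.* Let $\mathcal T$ be any compact box in $\mathbb R\times(0,\infty)^2$. For each fixed $k$ and all large $d$, the density of $t_{\nu+d}$ is at most $C_k(1+|y|)^{-k}$. Also $1+|t_\nu^{-1}(v)|\asymp s(v)^{-1/\nu}$. The function $\partial_vt_\nu^{-1}(v)$ and the derivatives of $\log w$ up to order two are bounded by a fixed power of $1/s$, uniformly in $d$. Thus, for every fixed $a$ and all large $d$, the function $w$ and its derivatives up to order two are $O(s^a)$. Assumption A holds with $a=b$ large.

In both cases we obtain two further facts. First, Minkowski's inequality gives, for some $k>2$,

$$(\mathbb E|\gamma(Y)|^k)^{1/k}\le C\int s(F_0(y))^{a+1/k}dy\le C. \tag{10}$$

Second, increasing the location parameter by $t$ lowers the conditional c.d.f. of $Y$ everywhere. It lowers it by at least $t/C$ on the nondegenerate interval $\{1/4<F_0<3/4\}$. Hence

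$$\partial M/\partial\mu\ge1/C\quad\text{on }\mathcal T. \tag{11}$$

### Auxiliary results

Throughout this part, Assumption C holds and $\limsup d/n<1$. The first lemma is a vector form of a known Hermite expansion bound; see Guo and Zhang (2019).

**Lemma A.1** *Let $G_0,\dots,G_d$ be jointly Gaussian centred vectors with $\mathbb Cov(G_j,G_k)=R_{jk}I$. If the $g_j(G_j)$ are centred, square integrable vectors, then*

$$\mathbb E\Big|\sum_jg_j(G_j)\Big|^2\le K\sum_j\mathbb E|g_j(G_j)|^2.$$

*If $g$ is centred, square integrable and even, then $|\mathbb E\langle g(G_j),g(G_k)\rangle|\le R_{jk}^2\,\mathbb E|g(G_j)|^2$.*

*Proof.* Expand in Hermite polynomials. Different degrees are uncorrelated, and in degree $r\ge1$ the covariances are given by the entrywise power $R^{\circ r}$. By Schur's product theorem, $KI-R^{\circ r}=(KI-R)\circ R^{\circ(r-1)}$ is positive semidefinite. This proves the first claim. A centred even function has only degrees $r\ge2$, which proves the second. ∎

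The rest of this part concerns the Gaussian copula. Let $\mathcal H\subset\mathbb R^n$ be the hyperplane of vectors with sum zero. Let $G_j$ and $\varepsilon$ be the projections of $(Z_{ij})_i$ and $(\varepsilon_i)_i$ on $\mathcal H$. Put

$$G=(G_1,\dots,G_d),\qquad E_j=\hat G_j-G_j,\qquad E=\hat G-G,\qquad r=E_0-E\beta.$$

Then

$$\hat G_0=\hat G\beta+\sigma\varepsilon+r, \tag{12}$$

and $\varepsilon$ is independent of the covariates.

**Lemma A.2** *We have $\mathbb E|E_j|^4\le C\ell^2$, $\mathbb E|r|^2\le C\ell$ and $\|E\|=O_p(d^{1/4}\ell^{1/2})$.*

*Proof.* We use the following result of Berthet and Fort (2020); see also Bobkov and Ledoux (2019). The expected quadratic Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of $n$ draws from it is $O(\sqrt{\ell/n})$.

Since $(\Phi^{-1})'\le C/s$,

$$\sum_i\int_{(i-1)/n}^{i/n}\{\Phi^{-1}(v)-\Phi^{-1}(v_i)\}^2dv\le\frac Cn\sum_i\frac1{i^2}\le\frac Cn.$$

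In particular, the rescaling that defines $q$ moves the vector $(\Phi^{-1}(v_i))_i$ by $O(1)$. By the triangle inequality, the distance between $q$ and the sorted vector $(Z_{ij})_i$ has mean $O(\sqrt\ell)$. This distance bounds $|E_j|$ and is a 1-Lipschitz function of $(Z_{ij})_i$. Gaussian concentration gives the first claim.

We have $E_j=e(G_j)$ for a function $e$ that is odd and commutes with permutations. Lemma A.1 gives the second claim.

By exchangeability, $\mathbb E(E_jE_j^\top)$ is a multiple of the identity on $\mathcal H$. Its squared Frobenius norm is therefore at most $C\ell^2/n$. Applying Lemma A.1 to the centred version of the even function $ee^\top$, we get $\mathbb E\langle E_j,E_k\rangle^2\le C\ell^2(n^{-1}+R_{jk}^2)$. Hence

$$\mathbb E\|E\|^4\le\sum_{j,k\ge1}\mathbb E\langle E_j,E_k\rangle^2\le C\ell^2d.\qquad∎$$

Call a function $g(G_0,\dots,G_d)\in\mathcal H$ *equivariant* if applying an orthogonal map of $\mathcal H$ to all its arguments applies the same map to its value.

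**Lemma A.3** *Let $g$ be equivariant, and let $B\subset\{0,\dots,d\}$ with $|B|<n-1$. Let $y\in\mathcal H$ be a function of $(G_j)_{j\in B}$ that is orthogonal to these vectors. Then*

$$\mathbb E|\langle g,y\rangle|\le\Big(\frac{\mathbb E|g|^2\,\mathbb E|y|^2}{n-1-|B|}\Big)^{1/2}.$$

*Proof.* Given $(G_j)_{j\in B}$, the joint law of the columns is invariant under the orthogonal maps of $\mathcal H$ that fix these vectors. The component of $g/|g|$ orthogonal to them therefore has a spherical conditional law in dimension $n-1-|B|$. Here we set $g/|g|=0$ if $g=0$. Thus $\mathbb E\langle g/|g|,y\rangle^2\le\mathbb E|y|^2/(n-1-|B|)$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma A.4** *Put $\delta=\hat z-z$. Then*

$$\mathbb E\delta_j^2+\mathbb E\Big|\delta_j-\frac1n\sum_i\frac{I(Z_{ij}\le z_j)-u_j}{\phi(z_j)}\Big|\le\frac C{ns_j}.$$

*Proof.* Write $u=u_j$ and $\tilde u=\tilde F_j(x_j)=(N+1)/(n+2)$, where $N$ is binomial. We have $(\Phi^{-1})'\le C/s$ and $|(\Phi^{-1})''|\le C/s^2$. For $y>0$, both $\log^2y$ and $y-1-\log y$ are at most $(y-1)^2/y$. Integrating the derivative bounds shows that $\delta_j^2$ and $|\delta_j-(\tilde u-u)/\phi(z_j)|$ are at most

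$$C\Big\{\frac{(\tilde u-u)^2}{\tilde uu}+\frac{(\tilde u-u)^2}{(1-\tilde u)(1-u)}\Big\}.$$

Since $\mathbb E(N+1)^{-1}\le\{(n+1)u\}^{-1}$, the first fraction has mean $\mathbb E\tilde u/u-2+u\,\mathbb E\tilde u^{-1}\le2/(nu)$. The second fraction is treated symmetrically. Finally, $|\tilde u-N/n|\le1/n$. ∎

Let $P$ be the projection on the columns of $G$. Put $\tilde\varepsilon=(I-P)\varepsilon$ and $g=G(G^\top G)^{-1}z$. Both vectors are equivariant. By standard Wishart theory, $|\tilde\varepsilon|^2\sim\chi^2_{n-d-1}$ and $|g|^2\sim h/\chi^2_{n-d}$.

**Proposition A.5** *At every point $\boldsymbol x$,*

$$z^\top(\hat\beta-\beta)+\delta^\top\beta=\sigma\langle g,\varepsilon\rangle+\frac1n\sum_i\xi_i+O_p\Big(\frac{\ell d^{1/4}\sqrt h+\sqrt{A_xD_x}}n\Big), \tag{13}$$

$$\delta^\top(\hat\beta-\beta)=O_p\big(\sqrt{\ell D_x}/n\big),\qquad|\hat\beta-\beta|^2=O_p((d+\ell)/n), \tag{14}$$

$$\frac{\hat\sigma^2}{\sigma^2}=\frac{|\tilde\varepsilon|^2}{n-d-1}-\frac1n\sum_i(Z_{i0}^2-1)+O_p(\ell d^{1/4}/n). \tag{15}$$

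*The two summands on the left of (13) have separate expansions, with $\delta^\top\beta$ contributing exactly the indicator terms of $\xi_i$.*

*Proof. Step 1: replacing the design.* The singular values of $G$ are of exact order $\sqrt n$ with probability tending to one (Davidson and Szarek, 2001). By Lemma A.2, so are those of $\hat G$. Write $G^+=(G^\top G)^{-1}G^\top$, and define $\hat G^+$ and $\hat P$ from $\hat G$ in the same way. The standard identities

$$\hat G^+-G^+=-\hat G^+EG^++(\hat G^\top\hat G)^{-1}E^\top(I-P),\qquad\hat P-P=E\hat G^++G(\hat G^+-G^+)$$

give

$$\|\hat G^+-G^+\|=O_p(d^{1/4}\ell^{1/2}/n),\qquad\|\hat P-P\|=O_p\big(d^{1/4}\sqrt{\ell/n}\big). \tag{16}$$

By (12), $\hat\beta-\beta=\hat G^+(\sigma\varepsilon+r)$. For any $y$ independent of $\varepsilon$, we have $\langle y,\sigma\varepsilon+r\rangle=O_p(|y|\sqrt\ell)$. Since $|\delta|^2=O_p(D_x/n)$ and $|\hat G^+\varepsilon|^2=O_p(d/n)$, this proves (14). It also gives

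$$z^\top(\hat\beta-\beta)=\sigma\langle g,\varepsilon\rangle+\langle g,r\rangle+O_p(\ell d^{1/4}\sqrt h/n).$$

*Step 2: the radial part of the rank errors.* Write $E_j=\lambda_jG_j+E_j^\perp$ with $E_j^\perp\perp G_j$. The identity $|G_j+E_j|^2=n$ gives

$$\lambda_j=\frac{n-|G_j|^2}{2n}+\frac{(n-|G_j|^2)^2}{2n|G_j|^2}-\frac{|E_j|^2}{2|G_j|^2}.$$

By Lemma A.2 and the moments of the chi-square law,

$$\mathbb E\Big|\lambda_j+\frac1{2n}\sum_i(Z_{ij}^2-1)\Big|\le C\ell/n. \tag{17}$$

*Step 3: the tangential part.* Partition $\{1,\dots,d\}$ into at most $\lceil\sqrt d\rceil$ blocks $B$, each of size at most $\lceil\sqrt d\rceil$. Let $P_B$ be the projection on $(G_j)_{j\in B}$, and put $y_B=\sum_{j\in B}\beta_jE_j^\perp$.

Each $E_j^\perp$ is an odd function of $G_j$, so $\mathbb E|y_B|^2\le C\ell|\beta_B|^2$ by Lemma A.1. Since $\langle g,G_j\rangle=z_j$ for $j\ge1$,

$$\mathbb E|P_Bg|^2=\mathbb E\,z_B^\top(G_B^\top G_B)^{-1}z_B\le C|z_B|^2/n.$$

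Now decompose

$$\langle g,y_B\rangle=\langle g,(I-P_B)y_B\rangle+\sum_{j\in B}\beta_j\langle P_Bg,E_j^\perp\rangle.$$

Apply Lemma A.3 to the first term with the set $B$. Apply it to each remaining term with the set $\{j\}$ and the equivariant vector $P_Bg$. This gives

$$\mathbb E\Big|\sum_B\langle g,y_B\rangle\Big|\le\frac{C\sqrt\ell}n\sum_B|\beta_B|\big(\sqrt h+|B|^{1/2}|z_B|\big)\le\frac{Cd^{1/4}\sqrt{\ell h}}n .$$

Lemma A.3 also gives $\langle g,E_0^\perp\rangle=O_p(\sqrt{\ell h}/n)$. Moreover, $\langle g,G_0\rangle=\mu+O_p(\sqrt{h/n})$ and $\lambda_0=O_p(n^{-1/2})$. Therefore

$$\langle g,r\rangle=\mu\lambda_0-\sum_j\beta_jz_j\lambda_j+O_p(d^{1/4}\sqrt{\ell h}/n).$$

Insert (17), using $|\mu|+\sum_j|\beta_jz_j|\le C\sqrt h$. Expand $\delta^\top\beta$ by Lemma A.4, using $\sum_j|\beta_j|/s_j\le\sqrt{A_xD_x}$. This proves (13).

*Step 4: the residual variance.* By (12),

$$(n-d-1)\hat\sigma^2=\sigma^2|(I-\hat P)\varepsilon|^2+2\sigma\langle(I-\hat P)\varepsilon,r\rangle+O_p(\ell).$$

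Given the covariates, $\varepsilon^\top(\hat P-P)\varepsilon$ has mean zero and variance at most $4d\|\hat P-P\|^2$. By (16), replacing $\hat P$ by $P$ in both terms therefore costs $O_p(\ell d^{1/4})$.

Independence gives $\langle\tilde\varepsilon,E\beta\rangle=O_p(\sqrt\ell)$. Lemma A.3 gives $\langle\tilde\varepsilon,E_0\rangle=\lambda_0\sigma|\tilde\varepsilon|^2+O_p(\sqrt\ell)$. Hence

$$(n-d-1)\hat\sigma^2=\sigma^2|\tilde\varepsilon|^2(1+2\lambda_0)+O_p(\ell d^{1/4}),$$

and (17) yields (15). ∎

### Proof of Theorem 3.2

*Variance.* Since $\mathbb Ef_j(Z_{1j})^2\le C/s_j$, Lemma A.1 gives $\mathbb E\xi_1^2\le C(1+A_x)$. Together with (10), this yields

$$\mathbb E(\psi_1-M_1\sigma W_1\varepsilon_1)^2\le C(1+A_x),\qquad\mathbb E(W_1\varepsilon_1)^2=h. \tag{18}$$

At typical points, (11) and (18) show that $\mathbb Var(\psi_1)\sim M_1^2\sigma^2h$. They also give the central limit theorem for $\sum_i\psi_i$, because $W_i\varepsilon_i/\sqrt h$ is a product of independent standard normal variables.

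At interior points we have $A_x\le C$, $D_x\le Cd$ and $h\le Cd$. By independence or symmetry, every term of $\psi_1$ except $\gamma(Y_1)$ is uncorrelated with $\varepsilon_1$. Thus

$$\mathbb E(\psi_1\varepsilon_1)=\sigma\int\phi(\Phi^{-1}(F_0(y)))\,w(F_0(y);\tau_0)\,dy\ge1/C.$$

With (18), this gives $\mathbb Var(\psi_1)\asymp1+h$.

*Lindeberg's condition at interior points.* The $z_j$ are bounded. For any $\eta>0$, we can therefore write each $f_j$ as a centred $C_\eta$-Lipschitz function plus a centred function of Gaussian $L^2$ norm at most $\eta$. The $\beta$-weighted sum of the Lipschitz parts has a bounded fourth moment, by Gaussian concentration. The weighted sum of the other parts has $L^2$ norm at most $K\eta$, by Lemma A.1. Hence $\xi_1^2$ is uniformly integrable. By (10), so is $\psi_1^2/(1+h)$, and Lindeberg's condition follows.

*Representation.* Put $g_0=(W_i/n)_{i\le n}$. Then $\langle g,g_0\rangle=h/n=\mathbb E|g_0|^2$, so

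$$\mathbb E|g-g_0|^2=\frac h{n-d-2}-\frac hn\le\frac{Chd}{n^2}.$$

Consequently $\langle g,\varepsilon\rangle=n^{-1}\sum_iW_i\varepsilon_i+O_p(\sqrt{hd}/n)$. Also $\sum_i\varepsilon_i^2-|\tilde\varepsilon|^2\sim\chi^2_{d+1}$, so (15) gives

$$\hat\sigma^2-\sigma^2=\frac{\sigma^2}n\sum_i(\varepsilon_i^2-Z_{i0}^2)+o_p(n^{-1/2}).$$

At the points in (ii), equations (13) and (14) give

$$\hat\mu-\mu=\frac1n\sum_i(\sigma W_i\varepsilon_i+\xi_i)+o_p\big(\sqrt{(1+h)/n}\big). \tag{19}$$

Since $h=o(n)$, Theorem 3.1 proves (ii). Part (iii) follows from (9) and the mean value theorem.

For (i), apply the two expansions in (13) to each half of the sample and average. It remains to bound $\delta^{(1)\top}y$ with $y=\hat\beta^{(2)}-\beta$, and the same term with the halves exchanged. At typical points, the proof of (14) applies unchanged.

At interior points, condition on the second half. By Lemmas A.1 and A.4, $\delta^{(1)\top}y$ has conditional variance at most $C|y|^2/n$. Its conditional mean is at most $C|y|\sqrt d/n$ in absolute value. As $|y|=o_p(1)$, the term is $o_p(n^{-1/2})$. Thus (19) holds for $\hat\mu_{cf}$, and Theorem 3.1 completes the proof. ∎

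### Proof of Theorem 3.3

Represent the latent Student vectors as $S_i(Z_{i0},\dots,Z_{id})$, with independent positive scales $S_i$ and $\mathcal N(0,R)$ vectors. Similarly write $z=S^*\boldsymbol Z^*$. Then $h/d-S^{*2}=o_p(1)$, and $\tau_0$ lies in a fixed box with probability arbitrarily close to one. Theorem 3.1 applies conditionally on $\boldsymbol X^*$.

In Steps 1 to 3 we study the first summand of (3), and $n$ denotes the size of the relevant half.

*Step 1: the Kendall matrix.* We use two observations of Barber and Kolar (2018), whose short proofs we include.

First, the vector $\varsigma=(\operatorname{sgn}(X_{1j}-X'_j))_j$ is sub-Gaussian with a constant depending only on $K$. It has the law of the sign vector of $K^{-1/2}N+N'$, where $N\sim\mathcal N(0,I)$ and $N'\sim\mathcal N(0,R-I/K)$ are independent. Given $N'$, the signs are independent, and their means are odd Lipschitz functions of the $N_j'$. Hoeffding's inequality and Gaussian concentration prove the claim.

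Second, the power series of $1-\sqrt{1-y}$ has nonnegative coefficients with sum one. By Schur's theorem, $1-(1-R_{jk}^2)^{1/2}$ is therefore a correlation matrix. Let $N''$ be an independent centred Gaussian vector with this covariance. For unit vectors $y$ and $y'$,

$$\sum_{j,k}y_jy'_k\sqrt{1-R_{jk}^2}\,\varsigma_j\varsigma_k=\langle y,\varsigma\rangle\langle y',\varsigma\rangle-\mathbb E\big[\langle y\circ N'',\varsigma\rangle\langle y'\circ N'',\varsigma\rangle\mid\varsigma\big].$$

Since $\mathbb E(|y\circ N''||y'\circ N''|)\le1$, Jensen's inequality shows that

$$y^\top H_1y'\ \text{ has sub-exponential norm at most }C. \tag{20}$$

Put $\bar H=n^{-1}\sum_iH_i$. Bernstein's inequality and a $1/4$-net of the sphere give $\|\bar H\|=O_p(\sqrt{d/n})$. By Hoeffding's decomposition and Taylor's formula, each entry of $\hat R-R-\bar H$ has $L^2$ norm at most $C/n$. Bounding the operator norm by the Frobenius norm, we get

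$$\|\hat R-R-\bar H\|=O_p(d/n). \tag{21}$$

*Step 2: the copula parameters.* Compute $\hat\Sigma$, $\hat\beta$ and $\hat\sigma^2$ from $\hat R$, which is positive definite with probability tending to one. Put $\beta_\circ=(1,-\beta^\top)^\top$. By (21),

$$\hat\beta-\beta=(0,\Sigma^{-1})\bar H\beta_\circ+r_\beta,\qquad|r_\beta|=O_p(d/n).$$

Given the sample, $\boldsymbol Z^{*\top}r_\beta$ is centred normal with variance at most $K|r_\beta|^2$. Hence $z^\top r_\beta=O_p(d/n)$.

Expanding the inverses and using (20) and (21), we also find that $\hat\sigma^2-\sigma^2$ and $d^{-1}z^\top(\hat\Sigma^{-1}-\Sigma^{-1})z$ are $O_p(n^{-1/2}+d/n)$. All these remainders are $o_p(\sqrt{d/n})$.

*Step 3: the margins.* Put $\tilde u_j=\tilde F_j^{(1)}(X_j^*)$ and $\delta_j=t_{\hat\nu}^{-1}(\tilde u_j)-z_j$. Fix $\eta>0$ and define

$$\mathcal E_j=\{s_j\ge\eta/d,\ |\tilde u_j-u_j|\le s_j/2\}.$$

Each $u_j$ is uniform. By the fourth moment bound for the binomial law, the probability that some $\mathcal E_j$ fails is at most

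$$4\eta+Cd\int_{s\ge\eta/d}(ns)^{-2}dv=4\eta+o(1).$$

Fix $\nu_*\in(2,\nu)$. On $\mathcal E_j$, and for $\hat\nu$ close to $\nu$, the mean value theorem gives

$$|\delta_j|\le Cs_j^{-1-1/\nu_*}|\tilde u_j-u_j|+Cs_j^{-1/\nu_*}|\hat\nu-\nu|.$$

Given the second half, $\delta_jI_{\mathcal E_j}$ therefore has second moment at most $C_\eta d^{2/\nu_*}/n+C(\hat\nu-\nu)^2$. This bound is $o_p(d/n)$ and does not depend on $j$.

Condition further on all the scales. Then $\delta_jI_{\mathcal E_j}$ is an odd function of the Gaussian vector formed by $Z_j^*$ and the $Z_{ij}$ of the first half. Apply Lemma A.1 and integrate over the scales. Since $|\hat\beta|=O_p(1)$ and $\eta$ is arbitrary,

$$\delta^\top\hat\beta=o_p(\sqrt{d/n}),\qquad|\delta|/\sqrt d=o_p(\sqrt{d/n}).$$

Together with Step 2, this shows that the errors in $\omega$ and $\nu$ are $o_p(\sqrt{d/n})$. The error in $\mu$ is $(0,z^\top\Sigma^{-1})\bar H\beta_\circ+o_p(\sqrt{d/n})$. Averaging over the halves and applying Theorem 3.1 and (10) gives the representation.

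*Step 4: normality.* Condition on $\boldsymbol X^*$ and put $J=h^{-1/2}(0,z^\top\Sigma^{-1})H_1\beta_\circ$. By (20), $\mathbb EJ^4\le C$.

For a lower bound on the variance, replace $\rho$ by $\rho+tz/\sqrt h$, and denote the resulting matrix by $R+t\dot R$. Let $\dot l$ be the score at $t=0$ of the Gaussian vector $(Z_{10},\dots,Z_{1d})$. Then $\mathbb E\dot l^2=\frac12\operatorname{tr}\{(R^{-1}\dot R)^2\}\le C$. Differentiating $\kappa_{jk}=(2/\pi)\arcsin(R_{jk}+t\dot R_{jk})$ under the expectation gives $\mathbb E(H_1\dot l)=\dot R$. Hence $\mathbb E(J\dot l)=1$, and so $\mathbb EJ^2\ge1/C$.

The claims about $V$ follow from (11). Lyapunov's theorem, applied conditionally on $\boldsymbol X^*$, gives the normal limit. ∎

### Proof of Theorem 4.1

We use a version of Assouad's hypercube argument. Put $d'=\min(d,n)$ and $\Sigma=I$. Let $\beta_1,\dots,\beta_{d'}$ be independent and uniform on $\{\pm1/(2\sqrt n)\}$, and let the other coordinates be zero. Then $|\beta|\le1/2$, so the eigenvalues of $R$ lie in $[1/2,3/2]$. Neither $\sigma^2\ge3/4$ nor the law of $\boldsymbol X^*$ depends on the signs.

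Flipping one sign changes the law of the latent sample, including any scales, by a Kullback–Leibler divergence of $1/(2\sigma^2)\le2/3$. By Pinsker's inequality, any guess of this sign is wrong with probability at least $(1-3^{-1/2})/2>1/5$.

Draw $\beta'$ from the posterior distribution, independently of $\beta$ given the data. The fraction of the $d'$ signs on which $\beta$ and $\beta'$ differ has mean at least $1/5$. Therefore $|\beta-\beta'|^2\ge d'/(10n)$ with probability at least $1/10$.

Given such a pair, $z^\top(\beta-\beta')/|\beta-\beta'|$ has c.d.f. $\Phi$ or $t_\nu$. The two values of $\tau_0$ differ only in their first coordinate, and both lie in a fixed box with probability close to one. By (11), the two regression functions differ at $\boldsymbol X^*$ by at least $2c_0\sqrt{d'/n}$ with conditional probability at least $1/2$, for some $c_0>0$.

On that event, $\check m(\boldsymbol X^*)$ misses one of the two values by at least $c_0\sqrt{d'/n}$. The two errors have the same law, so each is this large with probability at least $1/40$. The bound holds on average over $\beta$, and hence for some $\beta$. ∎

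### Proof of Theorem 4.2

Put $N_n=\langle g,\varepsilon\rangle/|g|$, which is standard normal given the covariates. We have $|g|^2=\{1+o_p(1)\}h/(n-d)$. At typical points, Proposition A.5 and the bound $\mathbb E\xi_1^2\le C(1+A_x)$ give

$$\hat\mu=\mu+\sigma\sqrt{h/(n-d)}\,N_n+o_p(\sqrt{h/n}),\qquad\hat\sigma^2=\sigma^2+O_p(n^{-1/2}).$$

Thus $(\hat\mu,\hat\sigma^2)$ lies in a fixed admissible box with probability arbitrarily close to one. Part (i) follows from (4), (10) and the boundedness of $\nabla M$.

By (16) and Lemma A.4, $|\hat G^{+\top}\hat z-g|=o_p(\sqrt{h/n})$. Hence $\hat v=\sigma\sqrt{h/(n-d)}\,\{1+o_p(1)\}$. By the argument for (i), the endpoints in (ii) equal

$$M\Big(\mu+\sigma\sqrt{h/(n-d)}\,(N_n\pm\zeta),\ \sigma^2\Big)+o_p(\sqrt{h/n}).$$

By (11), the coverage probability is $P(|N_n|\le\zeta)+o(1)$. This proves (ii).

Sufficiency in (iii) is Theorem 3.2. For necessity, pass to a subsequence along which $d/n\to\varrho>0$. Put $N_n'=(n|g_0|)^{-1}\sum_iW_i\varepsilon_i$. By (18),

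$$n^{-1}\sum_i\psi_i=M_1\sigma\sqrt{h/n}\,N_n'+o_p(\sqrt{h/n}).$$

Given the covariates, $(N_n,N_n')$ is standard bivariate normal. Its correlation $\langle g,g_0\rangle/(|g||g_0|)$ tends to $\sqrt{1-\varrho}$ in probability. Given also $N_n$, the variable $N_n'$ is therefore normal with variance tending to $\varrho>0$. By (i), however, $\hat m_{df}(\boldsymbol x)$ is a deterministic function of $N_n$ up to $o_p(\sqrt{h/n})$. Hence (7) fails. ∎

## References

R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46:3422–3450, 2018.

P. Berthet and J.-C. Fort. Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. *Electronic Journal of Probability*, 25:1–16, 2020.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261, 2019.

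T. T. Cai and L. Zhang. High-dimensional Gaussian copula regression: Adaptive estimation and statistical inference. *Statistica Sinica*, 28:963–993, 2018.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

H. Dette and P. Dörr. Testing for correct model specification in copula regression models. arXiv:2607.14930, 2026.

H. Dette, R. Van Hecke, and S. Volgushev. Some comments on copula-based regression. *Journal of the American Statistical Association*, 109:1319–1324, 2014.

J. Gauss and T. Nagler. Properties of stepwise parameter estimation in high-dimensional vine copulas. arXiv:2511.17291, 2025.

Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897, 2019.

F. Han and H. Liu. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli*, 23:23–57, 2017.

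H. Karamikabir and M. Arashi. Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825, 2026.

C. A. J. Klaassen and J. A. Wellner. Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli*, 3:55–77, 1997.

T. Nagler and T. Vatter. Solving estimating equations with copulas. *Journal of the American Statistical Association*, 119:1168–1180, 2024.

H. Noh, A. El Ghouch, and T. Bouezmarni. Copula-based regression estimation and inference. ISBA Discussion Paper 2012/10, Université catholique de Louvain, 2012. Published in *Journal of the American Statistical Association*, 108:676–688, 2013. Numbering refers to the discussion paper.

*Restricted eigenvalues and max-norm bounds for normal-score correlation matrices.* Preprint, arXiv:2612.30003, 2026.

A. Schick. On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14:1139–1151, 1986.

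G. R. Shorack and J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

M. Wegkamp and Y. Zhao. Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22:1184–1226, 2016.
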